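# The prediction range that determines the Imprecise Dirichlet-Multinomial Model under representation insensitivity and regular exchangeability

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that, for every finite category set and after every sample, a subject predicts the next $j$ observations as the Imprecise Dirichlet-Multinomial Model (IDMM) with hyper-parameter $s>0$ does. We ask whether this forces her to use the IDMM for the entire future. We assume that the observations form an infinite exchangeable sequence, that her inferences are lower envelopes over priors that give every finite sample positive probability, and that her predictions of all lengths are representation insensitive. For the original IDMM, the answer is then positive exactly when $j\geq j^*(s)$, where $j^*(s)=2$ for $s\leq1$ and $j^*(s)=\max\{3,\lceil s\rceil\}$ for $s>1$. For the variant with total prior weight at most $s$, the same threshold decides whether it is the most conservative such model with its $j$-step predictions. Without representation insensitivity, no finite $j$ is enough.

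*Key words:* Predictive inference, lower prevision, regular exchangeability, representation insensitivity, Imprecise Dirichlet-Multinomial Model, neutrality.

## 1 Introduction

Imagine a subject who draws marbles, with replacement, from a bag whose contents are unknown to her. She regards the order of the draws as irrelevant, and she does not want her conclusions to depend on how she groups the colours into categories. The best known model for this situation is the Imprecise Dirichlet-Multinomial Model, or IDMM, of Walley and Bernard [2,3]. If a colour has turned up $k$ times in $n$ draws, it assigns lower probability $k/(n+s)$ to seeing that colour on the next draw. Here $s>0$ is a hyper-parameter, often thought of as a number of hidden observations.

Our subject may well find this rule reasonable. But the IDMM also prescribes bets on the next thousand draws, and on their limiting frequencies, and these are much harder to judge. *How many draws ahead must she agree with the IDMM before her principles commit her to all of it?*

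The question is suggested by the work of De Cooman, Miranda and Quaeghebeur [1]. They studied representation insensitivity and regular exchangeability for predictions of a single observation, and singled out the IDMM's predictions among the so-called mixing predictive systems. They also asked whether more could be said for infinite sequences and for general predictions. De Cooman, De Bock and Diniz [4] later built a theory of general predictive inference, found further representation insensitive models, and gave a characterisation that again concerns the IDMM's *immediate* predictions. For a single prior, Dirichlet distributions are characterised by Johnson's sufficientness postulate [5] and by invariance under merging of categories [6,7]. Those results do not settle our question, because representation insensitivity constrains only the lower envelope of a set of priors, and not its individual members.

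We show that, for infinite, regularly exchangeable sequences with representation insensitive predictions of all lengths, the required number of draws is
$$
j^*(s):=\begin{cases}2&\text{if }0<s\leq1,\\ \max\{3,\lceil s\rceil\}&\text{if }s>1.\end{cases}\tag{1}
$$
For the customary choices $s=1$ and $s=2$, two and three draws are therefore needed, respectively. Immediate predictions never suffice.

Section 2 fixes the framework and states this result precisely. In Section 3, we translate $j$-step predictions into conditions on prior densities. Section 4 shows that fewer than $j^*(s)$ steps are too few, and Section 5 that $j^*(s)$ steps are enough. The Conclusions mention what remains open. All proofs are in the Appendix.

## 2 Inference systems

### 2.1 Sets of priors

Category sets $\mathscr X,\mathscr Y$ are finite and non-empty. For vectors indexed by $\mathscr X$ we write $|u|:=\sum_zu_z$ and $u^t:=\prod_zu_z^{t_z}$. Inequalities and products of vectors are component-wise, $e_z$ is a unit vector, and $\mathbf 1$ is the vector of ones. We let $\Omega_{\mathscr X}:=(0,\infty)^{\mathscr X}$ and $\Sigma_{\mathscr X}:=\{\theta\geq0:|\theta|=1\}$, and drop indices when no confusion can arise.

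By de Finetti's theorem, a precise model for an infinite exchangeable sequence in $\mathscr X$ is a *prior*: a probability measure $\mu$ on $\Sigma_{\mathscr X}$. We write $\mu(g)$ for the integral of $g$. A sample with count vector $m\in\mathbb N_0^{\mathscr X}$ has probability $\mu(\theta^m)$. We call $\mu$ *regular* if all these probabilities are positive. Its posteriors are then given by $\mu(g|m):=\mu(g\theta^m)/\mu(\theta^m)$.

**Definition 1 (Inference system)** *An* inference system *assigns to every category set $\mathscr X$ a non-empty set $\mathcal M_{\mathscr X}$ of regular priors. Its lower previsions are*
$$\underline P_{\mathscr X}(g|m):=\inf_{\mu\in\mathcal M_{\mathscr X}}\mu(g|m),$$
*for count vectors $m$ and continuous functions $g$ on $\Sigma_{\mathscr X}$. Systems with the same lower previsions are identified.*

This is the regular exchangeability of [1], for an unbounded number of observations. The inference systems of [4] are more general, since they need not be regular.

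Given $\theta$, the expectation of a gamble on the next $j$ observations is a polynomial in $\theta$ of degree at most $j$, and every such polynomial on $\Sigma_{\mathscr X}$ arises in this way. So *$j$-step predictions are lower previsions of polynomials of degree at most $j$.* Taken over all $j$, they determine the system.

### 2.2 Representation insensitivity and the IDMM

An onto map $\rho\colon\mathscr X\to\mathscr Y$ pools and renames categories. It acts on vectors by $(\rho u)_y:=\sum_{\rho(z)=y}u_z$. We call the sets $\rho^{-1}(y)$ its *fibres*. As in [2,4], we impose the following requirement on predictions of every length.

**Definition 2 (Representation insensitivity)** *An inference system is* representation insensitive *if $\underline P_{\mathscr X}(g\circ\rho|m)=\underline P_{\mathscr Y}(g|\rho m)$ for all onto maps $\rho\colon\mathscr X\to\mathscr Y$, all $m\in\mathbb N_0^{\mathscr X}$ and all polynomials (or equivalently, all continuous functions) $g$ on $\Sigma_{\mathscr Y}$.*

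Let $\mathrm{Dir}(\cdot|\alpha)$ be the Dirichlet distribution with parameter $\alpha\geq0$, $\alpha\neq0$. If some components of $\alpha$ vanish, it lives on the corresponding face of the simplex. Fix $s>0$. The IDMM is the representation insensitive system with priors $\mathrm{Dir}(\cdot|t)$, for $t\in\Theta_{\mathscr X}$ and $t>0$. We denote its lower previsions by $\underline I_{\mathscr X}(\cdot|m)$. There are two versions:
$$
\Theta_{\mathscr X}:=\{t\geq0:|t|=s\}\quad\text{(original)},\qquad
\Theta_{\mathscr X}:=\{t\geq0:|t|\leq s\}\quad\text{(modified)}.
$$
The first is that of [2,3]. The second gives the lower previsions of the variant proposed in [4]; it is more conservative, but has the same immediate predictions. *Unless we say otherwise, all statements hold for either version.*

### 2.3 The main result

**Definition 3** *An inference system* dominates the IDMM $j$ steps ahead *if $\underline P_{\mathscr X}(g|m)\geq\underline I_{\mathscr X}(g|m)$ for all $\mathscr X$, all $m$ and all polynomials $g$ of degree at most $j$. It* agrees with the IDMM $j$ steps ahead *if equality always holds. It* dominates the IDMM *if it does so $j$ steps ahead for every $j$. We use the same terms for a single regular prior on a single category set.*

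**Theorem 1** *For $s>0$ and an integer $j\geq1$, the following statements are equivalent:*

*(a) $j\geq j^*(s)$;*

*(b) every representation insensitive inference system that dominates the IDMM $j$ steps ahead dominates the IDMM;*

*(c) the IDMM is the most conservative of the representation insensitive inference systems that agree with it $j$ steps ahead.*

*For the original version, they are also equivalent to:*

*(d) the IDMM is the only representation insensitive inference system that agrees with it $j$ steps ahead.*

## 3 What do short-range predictions say about a prior?

Let $\eta_{\mathscr X}$ be Haldane's improper measure $\prod_z\theta_z^{-1}\,\mathrm d\theta$ on the open simplex (a unit mass if there is only one category). We take densities with respect to $\eta_{\mathscr X}$, and extend them to functions on $\Omega_{\mathscr X}$ that are *$s$-homogeneous*: $h(\lambda u)=\lambda^sh(u)$. For a weight vector $\omega\geq0$, $\omega\neq0$, and $t\in\Theta_{\mathscr X}$, let
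$$\psi_t^\omega(u):=u^t(\omega\cdot u)^{s-|t|}.$$
For $t>0$, the function $\psi_t:=\psi^{\mathbf 1}_t$ is proportional to the density of $\mathrm{Dir}(\cdot|t)$. The weights play no part in the original version, where $\psi_t^\omega(u)=u^t$. Finally, let $D_z:=u_z\,\partial/\partial u_z$.

**Definition 4 (Dirichlet to order $j$)** *The set $\mathcal H^j_{\mathscr X}(\omega)$ consists of the zero function and all positive, continuous, $s$-homogeneous functions $h$ on $\Omega_{\mathscr X}$ with the following two properties. The distributional derivatives of $h$ up to order $j$ are locally bounded functions, and for almost every $u$ there is a probability measure $\pi$ on $\Theta_{\mathscr X}$ such that*
$$
\frac{D^\alpha h(u)}{h(u)}=\int\frac{D^\alpha\psi^\omega_t(u)}{\psi^\omega_t(u)}\,\pi(\mathrm dt)\quad\text{for all multi-indices $\alpha$ with }|\alpha|\leq j.\tag{2}
$$
*We write $\mathcal H^j_{\mathscr X}$ for $\mathcal H^j_{\mathscr X}(\mathbf 1)$.*

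In words, $h$ coincides to order $j$ with a Dirichlet mixture at almost every point, but the mixture may change from point to point.

**Proposition 2** *Let $j\geq1$.*

1. *If a regular prior $\mu$ dominates the IDMM $j$ steps ahead, then its restriction to the open simplex is $h_\mu\eta$ for some non-zero $h_\mu\in\mathcal H^j$.*
2. *For the original version, every prior $h\eta$ with $h\in\mathcal H^j$ dominates the IDMM $j$ steps ahead.*

The proof iterates the integration by parts that Diaconis and Ylvisaker [8] used for posterior means. For $j=1$ the result is very simple, and reminiscent of Walley's bounded derivative model [9].

**Corollary 3** *A prior $\mu$ concentrated on the open simplex satisfies $\mu(\theta_z|m)\geq m_z/(|m|+s)$ for all $z$ and $m$ if and only if $\mu=h\eta$, where $h$ is $s$-homogeneous and non-decreasing in each variable.*

Larger $j$ leave less freedom, but they always leave some.

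**Proposition 4** *For every $j\geq1$, there is a regular prior for two categories that dominates the IDMM $j$ steps ahead, but does not dominate the IDMM.*

Adding this prior to those of the IDMM changes the system, but not its $j$-step predictions. So Theorem 1 cannot do without representation insensitivity.

## 4 When are $j$ steps too few?

There are three ways to have $j<j^*(s)$. For each we choose a number $r<s$ and an $r$-homogeneous function $\gamma$ of two positive variables:

| Case | $r$ | $\gamma(v_1,v_2)$ |
|---|---|---|
| $j=1$ | $0<r<s$ | $\max\{v_1,v_2\}^r$ |
| $j=2$ and $s>1$ | $1<r<\min\{s,2\}$ | $v_1^r$ |
| $3\leq j<s$ | $r=j$ | $(v_1+v_2)^j+\max\{v_1-v_2,0\}^j$ |

To the priors of the IDMM we add, for every $\mathscr X$, all priors with density proportional to
$$
u^a\,\gamma(c\cdot u,c'\cdot u),\qquad\text{where } a>0,\quad|a|=s-r,\quad c,c'\in[0,\infty)^{\mathscr X}\setminus\{0\}.\tag{3}
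$$

**Theorem 5** *Let $1\leq j<j^*(s)$. The resulting inference system is representation insensitive, agrees with the IDMM $j$ steps ahead, and is strictly more conservative than the IDMM.*

For instance, take $s=j=1$ and two categories, each observed once. For both versions of the IDMM, the lower probability that the next two observations differ is $12/36$. With $c=e_1$, $c'=e_2$ and $r\uparrow1$, the priors (3) give posterior probabilities that tend to
$$\int_0^12x(1-x)\max\{x,1-x\}\,\mathrm dx\Big/\int_0^1\max\{x,1-x\}\,\mathrm dx=\frac{11}{36}.$$

## 5 When are $j$ steps enough?

Consider a representation insensitive inference system that dominates the IDMM $j$ steps ahead. Let $\mathcal K_{\mathscr X}\subseteq\mathcal H^j_{\mathscr X}$ be the smallest convex cone that contains all $h_\mu$, $\mu\in\mathcal M_{\mathscr X}$, and is closed under locally uniform convergence. We study its extreme rays in three stages.

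### 5.1 Extreme densities have neutral refinements

Let $\rho\colon\mathscr X\to\mathscr Y$ be onto. We call $h'\in\mathcal H^j_{\mathscr X}$ a *neutral refinement* of a non-zero $h\in\mathcal H^j_{\mathscr Y}$ if
$$h'(u)=c(u)\,h(\rho u),\tag{4}$$
where the function $c>0$ does not change when the coordinates in any one fibre are multiplied by a common factor. This is neutrality in the spirit of Connor and Mosimann [10]: the proportions within the fibres are independent of the fibre totals.

For $b\in\Omega_{\mathscr X}$ and a function $h$ on $\Omega_{\mathscr X}$, define $h^{\rho,b}$ on $\Omega_{\mathscr Y}$ by $h^{\rho,b}(v):=h\big((b_zv_{\rho(z)})_{z\in\mathscr X}\big)$. For $m\geq\mathbf 1$, let $A_mh:=E[h^{\rho,B}]$, where the restrictions of the random vector $B$ to the fibres are independent and Dirichlet distributed, with the corresponding parts of $m$ as parameters.

**Proposition 6** *For a representation insensitive inference system that dominates the IDMM $j\geq1$ steps ahead:*

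1. *$A_m\mathcal K_{\mathscr X}=\mathcal K_{\mathscr Y}$ for all onto $\rho\colon\mathscr X\to\mathscr Y$ and all $m\geq\mathbf 1$;*
2. *every $h$ that spans an extreme ray of $\mathcal K_{\mathscr Y}$ has a neutral refinement for every onto $\rho\colon\mathscr X\to\mathscr Y$;*
3. *for $\mu\in\mathcal M_{\mathscr X}$ and $\emptyset\neq F\subseteq\mathscr X$, the restriction of $\mu$ to the open face $\{\theta:\theta_z>0\Leftrightarrow z\in F\}$ is $h\eta_F$ for some $h\in\mathcal K_F$.*

### 5.2 Simplifying the refinements

We know very little about the factor $c$ in (4). But once $j\geq2$, it can be replaced by a very simple one. Split each category $y$ into $d$ *visible* parts $(y,1),\dots,(y,d)$ and one *invisible* part $(y,0)$. Give the visible parts weight $\omega_{y,i}=1$, and the invisible part weight $\omega_{y,0}=0$. For $w\in\Omega_{\mathscr Y\times\{0,\dots,d\}}$, let $w_+$ be the vector with components $w_{y,+}:=\sum_{i=1}^dw_{y,i}$.

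**Proposition 7** *Let $j\geq2$, and let the non-zero $h\in\mathcal H^j_{\mathscr Y}$ have a neutral refinement for every map onto $\mathscr Y$. Then there is a vector $a\geq0$ with $|a|\leq s$ such that, for every $d\geq1$, the function*
$$H_{a,d}(w):=h(w_+)\prod_{y\in\mathscr Y}\Big(\frac{w_{y,0}}{w_{y,+}}\Big)^{a_y}$$
*belongs to $\mathcal H^j_{\mathscr Y\times\{0,\dots,d\}}(\omega)$.*

The idea is to split categories into parts of sizes $1,\frac12,\frac13,\dots$. If $d$ copies of this sequence are rescaled, merged and sorted, the result depends almost only on the sum of the scale factors. This is a deterministic counterpart of a familiar invariance of the Poisson process with intensity $x^{-2}\,\mathrm dx$. Boundary effects are removed as in Følner-type averaging arguments.

### 5.3 The remaining hidden observations are whole

In $H_{a,d}$, the invisible parts take up a fixed amount $a$ of the hidden observations. The function does not notice how the visible parts are subdivided, and this forces the rest to come in whole units.

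**Proposition 8** *Let $j\geq3$, or let $j=2$ and $s\leq1$. Let $h$ and $a$ be as in Proposition 7. Then at almost every point, Eq. (2) for $h$ (with $\omega=\mathbf 1$) holds with a measure $\pi$ that is concentrated on the finite set $\Theta_{\mathscr Y}\cap(a+\mathbb N_0^{\mathscr Y})$.*

This explains the form of Eq. (1). Whole units are detected by the non-negative polynomial $x(x-1)^2$, which costs three steps. When $s\leq1$ we can use $x(1-x)$ instead, which costs two. After that, $\theta^{-a}h$ coincides to order $j$ with polynomials of degree at most $s$, and if $s<j$ it must be one of them. The borderline case $s=j$ needs one more argument, based on the finite total mass of the priors.

**Theorem 9** *Let $j\geq j^*(s)$. In a representation insensitive inference system that dominates the IDMM $j$ steps ahead, every prior in $\mathcal M_{\mathscr X}$ is a mixture of the distributions $\mathrm{Dir}(\cdot|t)$, $t\in\Theta_{\mathscr X}\setminus\{0\}$. Consequently, the system dominates the IDMM.*

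## 6 Conclusions

For infinite, regularly exchangeable sequences, representation insensitivity turns a commitment to the IDMM's next $j^*(s)$ predictions into a commitment to all of them, and no shorter range has this effect. We leave several questions unanswered. (i) What is the most conservative representation insensitive system that agrees with the IDMM $j$ steps ahead when $j<j^*(s)$? (ii) Does statement (d) of Theorem 1 also hold for the modified version when $j\geq j^*(s)$? (iii) What is the threshold for the non-regular systems of [4]? Our argument for $s=j$ suggests that it might differ at integer values of $s$. (iv) Is there an approximate version of Theorem 1 for the finite sequences of [1]?

## Appendix: Proofs of main results

We first collect some tools. Convergence of functions on $\Omega$ is always locally uniform. In the coordinates $\log u_z$, the $D_z$ are ordinary partial derivatives. To *mollify* is to convolve, in these coordinates, with a smooth and compactly supported approximate identity. This commutes with the $D_z$ and preserves homogeneity.

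With $p_z:=\omega_zu_z/(\omega\cdot u)$, we have
$$D_z\psi^\omega_t=\big(t_z+(s-|t|)p_z\big)\psi^\omega_t,\qquad D_yp_z=p_z(\delta_{yz}-p_y).\tag{5}$$
So for any polynomial $Q$, the ratio $Q(D)\psi_t^\omega/\psi_t^\omega$ is a polynomial in $(t,p)$. Its minimum $q^\omega_Q$ over $t\in\Theta$ is a continuous function of $p\in\Sigma$.

**(H1)** *A continuous, non-negative, $s$-homogeneous $h$ belongs to $\mathcal H^j(\omega)$ if and only if $Q(D)h\geq q^\omega_Qh$, as distributions, for all $Q$ of degree at most $j$. Such an $h$ is non-decreasing, satisfies $|D^\alpha h|\leq Ch$ for $|\alpha|\leq j$ and some constant $C$, and*
$$h(u')\leq h(u)\max_z(u'_z/u_z)^s.\tag{6}$$

The inequalities clearly follow from (2). Conversely, $Q(t)=t_z$ shows that $h$ is non-decreasing. With homogeneity this gives (6), so $h$ is zero or positive. The choices $Q(t)=\pm t^\alpha$ bound the derivatives. At almost every point, the inequalities hold for all $Q$ with rational coefficients, and hence for all $Q$. The separation theorem then yields (2).

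**(H2)** *$\mathcal H^j(\omega)$ is a convex cone. If $h_i\in\mathcal H^j(\omega_i)$, $\omega_i\to\omega\neq0$ and $h_i(\mathbf 1)$ is bounded, then a subsequence converges to an element of $\mathcal H^j(\omega)$.*

This follows from (H1) and the Arzelà–Ascoli theorem. In particular, every closed subcone has a compact base $\{h:h(\mathbf 1)=1\}$. Rescaling $\omega$ does not change the cone.

**(H3)** *If $h\in\mathcal H^j_{\mathscr X}(\omega)$, then $h^{\rho,b}\in\mathcal H^j_{\mathscr Y}(\rho(b\omega))$.*

For smooth $f$ we have $Q(D)f^{\rho,b}=(Q(\rho D)f)^{\rho,b}$. Also $(\psi^\omega_t)^{\rho,b}=b^t\psi_{\rho t}^{\rho(b\omega)}$, so $(q^\omega_{Q\circ\rho})^{\rho,b}=q_Q^{\rho(b\omega)}$. Now mollify both sides of $Q(\rho D)h\geq q^\omega_{Q\circ\rho}h$, substitute, and pass to the limit.

**(H4)** *If $j\geq2$ and $h\in\mathcal H^j(\omega)$, then $h$ is continuously differentiable, and $D_zh(u')\leq R^{s+2}D_zh(u)$ whenever $u/R\leq u'\leq Ru$.*

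Indeed, the second derivatives of $h$ are locally bounded, and (5) gives $\sum_y|D_yD_z\psi_t^\omega|\leq(s+2)D_z\psi_t^\omega$. By (2), this inequality holds almost everywhere for $h$, and so everywhere for its mollifications. Apply Grönwall's inequality along the segment from $\log u$ to $\log u'$, and pass to the limit.

We also use three facts about Dirichlet distributions.

**(D1)** If $\theta$ has distribution $\mathrm{Dir}(\cdot|\alpha)$ with $\alpha>0$, then $\rho\theta$ has distribution $\mathrm{Dir}(\cdot|\rho\alpha)$ and is independent of the proportions $B_z:=\theta_z/(\rho\theta)_{\rho(z)}$. On the different fibres, these proportions are independent Dirichlet vectors, with the corresponding parts of $\alpha$ as parameters. This is the standard aggregation property.

**(D2)** $\mathrm{Dir}(\cdot|\alpha)$ is weakly continuous in $\alpha\neq0$, as its moments show. Assume that $m\neq0$, or that we use the original version. Then $\{\mathrm{Dir}(\cdot|m+t):t\in\Theta\}$ is compact. By separation, any probability measure that dominates $\underline I(\cdot|m)$ lies in its closed convex hull, and so is a mixture of its elements.

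**(D3)** If a prior $h\eta$ for two categories, with $h$ continuous, dominates the IDMM, then $x\mapsto h(x,1-x)$ is analytic on $(0,1)$ and can be continued along every path in $\mathbb C\setminus\{0,1\}$. Indeed, (D2) with $m=(1,1)$ gives $h(x,1-x)=\int x^{t_1}(1-x)^{t_2}\pi(\mathrm dt)$ for a finite measure $\pi$ on the compact set $\Theta$.

**Proof of Proposition 2** Extend a smooth function $\phi$ on $\Sigma$ homogeneously with degree $-s$, and let $L_z\phi$ be the restriction of $-D_z\phi$ to $\Sigma$. The $L_z$ are commuting first-order differential operators with polynomial coefficients. With $n:=|m|$,
$$(m_z+L_z)\theta^m=(n+s)\theta^{m+e_z}.$$
So for every $Q$ of degree at most $j$ there is a polynomial $g$ of degree at most $j$ such that
$$Q(L)\theta^m=g\,\theta^m.\tag{7}$$
Conversely, every such $g$ satisfies (7) for some $Q$ of degree at most $j$ with $Q(t)=\mathrm{Dir}(g|m+t)$ whenever $t\geq0$ and $|t|=s$. For $g=\theta^\alpha$, take $Q(t)=\prod_z(m_z+t_z)^{\overline{\alpha_z}}/(n+s)^{\overline{|\alpha|}}$, where the bars denote rising factorials.

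Up to a constant, $\eta$ is Lebesgue measure in the coordinates $\log(\theta_z/\theta_{z_0})$, for any fixed $z_0$. If $h\in\mathcal H^j$, then $h\phi$ is homogeneous of degree zero, and integration by parts gives
$$\eta\big(h\,Q(L)\phi\big)=\eta\big(\phi\,Q(D)h\big)\tag{8}$$
for smooth $\phi$ with compact support in the open simplex. If $\eta(h)<\infty$, then (8) holds for all smooth $\phi$ on $\Sigma$. To see this, multiply $\phi$ by $\prod_z\chi(i\theta_z)$, where $\chi$ is smooth, zero on $[0,1]$ and one on $[2,\infty)$. The $D$-derivatives of these cut-offs are bounded uniformly in $i$. Since $|Q(D)h|\leq Ch$, dominated convergence applies as $i\to\infty$.

For statement 2, Eqs. (7) and (8) now give
$$\mu(g\theta^m)=\eta\big(\theta^mQ(D)h\big)\geq\mu(\theta^m)\min_\Theta Q=\mu(\theta^m)\,\underline I(g|m).$$

For statement 1, fix $Q$ of degree at most $j$, let $q:=q_Q^{\mathbf 1}$, and let $g$ be as in (7). For positive $t\in\Theta$ and $n\geq1$, Eq. (8) with $h=\psi_t$ yields
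$$\mathrm{Dir}(g|m+t)=\mathrm{Dir}\big(Q(D)\psi_t/\psi_t\,\big|\,m+t\big)\geq\mathrm{Dir}(q|m+t)\geq q(m/n)-\delta_n.$$
By Chebyshev's inequality and the uniform continuity of $q$, we can take $\delta_n\to0$ independently of $m$ and $t$. The assumption on $\mu$ therefore implies that
$$\mu(Q(L)\theta^m)\geq\big(q(m/n)-\delta_n\big)\mu(\theta^m).$$
Let $\phi$ be a polynomial that is non-negative on $\Sigma$, and let $\mathcal B_n\phi:=\sum_{|m|=n}\phi(m/n)\binom nm\theta^m$ be its Bernstein polynomial. Summing over $m$, we get
$$\mu(Q(L)\mathcal B_n\phi)\geq\mu(\mathcal B_n(q\phi))-\delta_n\max\phi.$$
Bernstein polynomials of continuous functions converge uniformly. Since $\mathcal B_n$ does not raise degrees, $\mathcal B_n\phi\to\phi$ with all derivatives. Hence $\mu(Q(L)\phi)\geq\mu(q\phi)$. Polynomials are dense in $C^j(\Sigma)$, so this extends to smooth positive $\phi$, and then to smooth non-negative $\phi$.

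Write the restriction of $\mu$ to the open simplex as $h\eta$, where $h$ is for the moment a non-negative $s$-homogeneous distribution. We have shown that $Q(D)h\geq qh$, and in particular that $D_zh\geq0$. The mollifications of $h$ therefore satisfy (6). Their local integrals are bounded, so they converge locally uniformly, and $h$ is continuous. By (H1), $h\in\mathcal H^j$. It is non-zero because $\mu(\theta^{\mathbf 1})>0$. □

**Proof of Corollary 3** The inequalities say that $\mu$ dominates the original IDMM one step ahead. By Proposition 2 and (H1), we only have to show that a non-negative, non-zero, non-decreasing and $s$-homogeneous $h$ belongs to $\mathcal H^1$. It satisfies (6), so it is positive and locally Lipschitz. Where it is differentiable, $t_z:=D_zh/h$ is non-negative, and $|t|=s$ by Euler's identity. The point mass at $t$ satisfies (2). □

**Proof of Proposition 4** Let $h(u):=u_2^s\,k(\log(u_1/u_2))$, where
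$$k:=k_0+\epsilon\chi,\qquad k_0(x):=\int_{s/3}^{2s/3}e^{\tau x}\,\mathrm d\tau,$$
and $\chi\geq0$ is smooth, non-zero and compactly supported. Then $\eta(h)<\infty$. By (H1), $h$ belongs to $\mathcal H^j$ for the original version if $P(\mathrm d/\mathrm dx)k\geq0$ for all polynomials $P$ of degree at most $j$ that are non-negative on $[0,s]$, with maximum one there. These $P$ form a compact set, so
$$P(\mathrm d/\mathrm dx)k_0(x)=\int_{s/3}^{2s/3}P(\tau)e^{\tau x}\,\mathrm d\tau>0$$
is bounded away from zero on the support of $\chi$, uniformly in $P$. The condition therefore holds for small $\epsilon>0$. By Proposition 2, the normalised $h\eta$ dominates the original version, and hence also the modified one, $j$ steps ahead. But $k$ is not analytic, so by (D3) this prior dominates neither version. □

**Proof of Theorem 5** We first show that the functions (3) satisfy Definition 4 for the original version. For $j=1$, this follows as in Corollary 3.

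For $j=2$, fix $u$ and let $p_z:=c_zu_z/(c\cdot u)$. The function $f(u):=(c\cdot u)^r$ satisfies
$$D_zf/f=rp_z,\qquad D_yD_zf/f=r(r-1)p_yp_z+rp_z\delta_{yz}.$$
These are the first and second moments of a random vector $t'$ that equals $rp$ with probability $1-1/r$, and $re_z$ with probability $p_z/r$. The distribution of $a+t'$ satisfies (2).

For $j\geq3$, the function $\gamma(c\cdot u,c'\cdot u)$ has locally bounded derivatives up to order $j$. On either side of $\{c\cdot u=c'\cdot u\}$, and everywhere if $c=c'$, it is a homogeneous polynomial of degree $j$ with non-negative coefficients. So almost everywhere, (3) is locally a non-negative combination of monomials $u^t$ with $|t|=s$.

By Proposition 2, the added priors dominate both versions $j$ steps ahead. The system contains the priors of the IDMM, so it agrees with the IDMM $j$ steps ahead.

For representation insensitivity, it is enough to consider the added priors. Fix $\rho\colon\mathscr X\to\mathscr Y$ and $m$. By (D1), the image under $\rho$ of the posterior of (3) is a mixture, over $B$, of the posteriors given $\rho m$ of the priors on $\Sigma_{\mathscr Y}$ with parameters $(\rho a,\rho(cB),\rho(c'B))$. This gives the inequality $\geq$ in Definition 2. Conversely, given parameters $(\tilde a,\tilde c,\tilde c')$ on $\mathscr Y$, take any $a>0$ with $\rho a=\tilde a$, and let $c_z:=\tilde c_{\rho(z)}$ and $c'_z:=\tilde c'_{\rho(z)}$. The image of the corresponding posterior is exactly the posterior for $(\tilde a,\tilde c,\tilde c')$. This gives $\leq$.

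Finally, take two categories. If $j\neq2$, the choice $c=e_1$, $c'=e_2$ gives a density that is not analytic at $x=1/2$. If $j=2$, the choice $c=(1,2)$ gives $x^{a_1}(1-x)^{a_2}(2-x)^r$, which has a branch point at $x=2$. By (D3), the system does not dominate the IDMM. □

**Proof of Proposition 6** Let $m\geq\mathbf 1$. The measure $\theta^m\eta$ is finite, and $h\leq h(\mathbf 1)$ on $\Sigma$. So $h\mapsto h\theta^m\eta$ is linear, injective and continuous on $\mathcal H^j$. By (6) and (H2), the set $\{h\in\mathcal K_{\mathscr X}:\eta(h\theta^m)=1\}$ is compact. It is the closed convex hull of the suitably normalised $h_\mu$. Its image $\Pi_{\mathscr X}(m)$ is therefore the weakly closed convex hull of the posteriors $\mu(\cdot|m)$. By separation, this is the set of all probability measures that dominate $\underline P_{\mathscr X}(\cdot|m)$.

The image of $\Pi_{\mathscr X}(m)$ under $\rho$ is compact and convex. By representation insensitivity it has the same lower envelope as $\Pi_{\mathscr Y}(\rho m)$, so the two sets coincide. By (D1), the image of $h\theta^m\eta_{\mathscr X}$ is a fixed positive multiple of $(A_mh)\theta^{\rho m}\eta_{\mathscr Y}$. This proves statement 1.

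For statement 2, let $h'\in\mathcal K_{\mathscr X}$ and $b>0$ with $\rho b=\mathbf 1$. If $m_z=\lceil Nb_z\rceil$ and $N\to\infty$, then $B\to b$ in probability, and so $A_mh'\to(h')^{\rho,b}$. Hence $(h')^{\rho,b}\in\mathcal K_{\mathscr Y}$.

Now let $h$ span an extreme ray, and use statement 1 to choose $h'\in\mathcal K_{\mathscr X}$ with $h=A_{\mathbf 1}h'=E[(h')^{\rho,B}]$. The parts of this expectation over a ball around $b$ and over its complement both belong to $\mathcal K_{\mathscr Y}$, so both are multiples of $h$. The ball has positive probability. Dividing by it and shrinking the ball, we find that $(h')^{\rho,b}$ is a multiple of $h$. This holds for every $b$, and $h'\neq0$, so $h'$ has the form (4).

Statement 3 is trivial for $F=\mathscr X$. Otherwise, fix $y\in F$, and let $\rho\colon\mathscr X\to F$ be the identity on $F$ and send all other categories to $y$. For $N\geq1$, let $m_y:=N$, let $m_z:=1$ on $F\setminus\{y\}$, and let $m_z:=0$ outside $F$. Let $\mu_N$ be the restriction of $(\theta_y/(\rho\theta)_y)^N\mu$ to $\{\theta:\theta_z>0\text{ for all }z\in F\}$, so that $\theta^m\mu=(\rho\theta)^{\rho m}\mu_N$.

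By representation insensitivity, the image of $\mu(\cdot|m)$ under $\rho$ belongs to $\Pi_F(\rho m)$. So the image of $\mu_N$ is $h_N\eta_F$ for some $h_N\in\mathcal K_F$. As $N\to\infty$, the measures $\mu_N$ decrease to the restriction of $\mu$ to the open face. The $h_N$ decrease to its density, which belongs to $\mathcal K_F$ by (H2). □

**Proof of Proposition 7** Fix $d$, and let $T$ be a large integer.

*Step 1: a harmonic refinement.* Let $\mathscr X:=\mathscr Y\times\{1,\dots,d\}\times\{1,\dots,T^{T^2}\}$, and let $h'$ be a neutral refinement of $h$ for the projection onto $\mathscr Y$. Averaging over all permutations within the fibres preserves both $\mathcal H^j_{\mathscr X}$ and the form (4). So we may assume that $h'$ is invariant under these permutations. Let $\xi_{y,i,k}:=1/k$, and normalise so that $h'(\xi)=1$.

The non-negative numbers $D_zh'(\xi)$ sum to $s$. Each $z$ belongs to at most two of the sets $E_\ell:=\{(y,i,k):T^{\ell-1}<k\leq T^{\ell+1}\}$. So there are $\ell_0\in\{1,\dots,T\}$ and $\ell_1\in\{T^2-T,\dots,T^2-1\}$ such that $E:=E_{\ell_0}\cup E_{\ell_1}$ satisfies
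$$\sum_{z\in E}D_zh'(\xi)\leq4s/T.\tag{9}$$
Let $k_0:=T^{\ell_0}$ and $k_1:=T^{\ell_1}$. For $w\in\Omega_{\mathscr Y\times\{0,\dots,d\}}$, define $H_T(w):=h'(u(w))$, where
$$u(w)_{y,i,k}:=\begin{cases}w_{y,i}/k&\text{if }k_0<k\leq k_1,\\ w_{y,0}/k&\text{otherwise.}\end{cases}$$
Let $S_1$ be the sum of $1/k$ over $k_0<k\leq k_1$, and $S_0$ its sum over the remaining $k$. Then $S_0\leq1+2T\log T$ and $S_1\geq(T^2-2T)\log T-1$, so $\epsilon_T:=S_0/S_1\to0$.

By (H3), $H_T\in\mathcal H^j(\omega_T)$, where $\omega_T$ is $1$ on the visible parts and $\epsilon_T$ on the invisible ones. Also $H_T(\mathbf 1)=1$. By (H2), a subsequence converges to a positive $H\in\mathcal H^j(\omega)$.

Write $\bar w_y:=w_{y,+}/d$. By (4), the ratio $H_T(w)/h\big((\bar w_y+\epsilon_Tw_{y,0})_y\big)$ does not change when $w_{y,0},\dots,w_{y,d}$ are multiplied by a common factor, for any one $y$. The same is therefore true of $H(w)/h(\bar w)$.

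*Step 2: only the visible totals matter.* Fix $w$, with all components in $[1/R,R]$. Let $\tilde w$ be obtained by replacing every visible $w_{y,i}$ by $\bar w_y$. We claim that $H(w)=H(\tilde w)$.

For each $y$, sort the numbers $k/w_{y,i}$, for $k_0<k\leq k_1$ and $1\leq i\leq d$, in increasing order. Let $\kappa_{y,i,k}$ be the one of rank $d(k-k_0-1)+i$. Let $u^*$ have components $1/\kappa_{y,i,k}$ for $k_0<k\leq k_1$, and agree with $u(w)$ elsewhere. By symmetry, $h'(u^*)=H_T(w)$. Order statistics are monotone in their arguments, so $k/R\leq\kappa_{y,i,k}\leq Rk$. Hence $u^*$, like $u(\tilde w)$, lies between $\xi/R$ and $R\xi$.

If $k_0\leq w_{y,i}x\leq k_1$ for all $i\geq1$, then the number of sorted entries that do not exceed $x$ is $N(x)=\sum_{i=1}^d(\lfloor w_{y,i}x\rfloor-k_0)$, and so
$$d(\bar w_yx-k_0-1)<N(x)\leq d(\bar w_yx-k_0).$$
For $T\geq2R^2$ and $Tk_0<k\leq k_1/T$, this applies to $x=(k\pm1)/\bar w_y$, and shows that $k-1<\bar w_y\kappa_{y,i,k}\leq k+1$. Outside $E$, the components of $u^*$ and $u(\tilde w)$ therefore differ by a factor of at most $1+1/T$.

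Let $u^\circ$ agree with $u^*$ on $E$, and with $u(\tilde w)$ elsewhere. By (6), $h'(u^*)-h'(u^\circ)\to0$ as $T\to\infty$. Next, integrate along the segment from $\log u(\tilde w)$ to $\log u^\circ$. Only the coordinates in $E$ move, each by at most $2\log R$. By (H4) and (9),
$$|h'(u^\circ)-H_T(\tilde w)|\leq2\log R\cdot R^{s+2}\cdot4s/T\to0.$$
This proves the claim. Together with Step 1, it shows that
$$H(w)=h(\bar w)\exp f\big((\log(w_{y,0}/\bar w_y))_y\big)\tag{10}$$
for some real function $f$ on $\mathbb R^{\mathscr Y}$. By (H1), $f$ is non-decreasing and $s$-Lipschitz for the maximum norm.

*Step 3: making $f$ linear.* Since $\omega_{y,0}=0$, we have $D_{y,0}\psi^\omega_t=t_{y,0}\psi^\omega_t$. So (H1) gives $(\sum_y\zeta_yD_{y,0}-\lambda)^2H\geq0$ for all real $\zeta_y$ and $\lambda$. Mollifying and minimising over $\lambda$, we see that $\log H$ is convex in the variables $\log w_{y,0}$. Hence $f$ is convex.

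By (H3), the function (10) remains in $\mathcal H^j(\omega)$ if we replace $f$ by $f(\cdot+x)-f(x)$, for any $x$. By (H2), we may also take limits of such functions. Let $x=Ne_y$, with $N\to\infty$ along a subsequence. A convex Lipschitz function has the same asymptotic slope $a_y$ on all lines in the direction $e_y$, so the limit is affine with slope $a_y$ on all these lines. Further translations and limits preserve this property. After treating each $y$ in turn, we arrive at $f(x)=a\cdot x$, with $a\geq0$ and $|a|\leq s$. Up to a constant factor, (10) is then $H_{a,d}$.

For each $d$, the set of those $a\geq0$ with $|a|\leq s$ for which $H_{a,d}\in\mathcal H^j(\omega)$ is thus non-empty. It is compact by (H2). It decreases with $d$: use (H3) to merge two visible parts of each category, with $b=1/2$ on these parts and $b=1$ elsewhere. So some $a$ works for all $d$. □

**Proof of Proposition 8** For $v\in\Omega_{\mathscr Y}$, let $H^v$ be the smooth function obtained from $H_{a,d}$ by replacing $h$ with its Taylor polynomial of order $j$ at $v$, formed from fixed representatives of its derivatives. By the chain rule and Fubini's theorem, the following holds for almost every $v$ and all $d$: at almost every point of $\{w:w_+=v\}$, Eq. (2) can be satisfied for $H^v$. The set of such points is closed, because the probability measures on $\Theta$ form a compact set. So it includes the point $w^*$ with $w^*_{y,0}=1$ and $w^*_{y,i}=v_y/d$ for $i\geq1$.

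Fix such a $v$, and let $d\geq2$. Let $E_d$ denote expectation under a measure that satisfies (2) for $H^v$ at $w^*$. Write $\beta_y:=\sum_{i=1}^dt_{y,i}$. The operator $\sum_y(D_{y,0}-a_y)^2$ annihilates $H^v$, so $t_{y,0}=a_y$ almost surely. In particular, $a+\beta\in\Theta_{\mathscr Y}$.

Fix a visible $z=(y,i)$. Multiply $w^*_z$ by $1+x$, and the other visible coordinates of category $y$ by $1-x/(d-1)$. This changes neither $H^v$ nor $\omega\cdot w$. So the derivatives of orders $1,\dots,j$ of
$$E_d\Big[(1+x)^{t_z}\Big(1-\frac x{d-1}\Big)^{\beta_y-t_z}\Big]$$
vanish at $x=0$. For $2\leq k\leq\min\{j,3\}$, Leibniz's rule gives
$$E_d\big[t_z(t_z-1)\cdots(t_z-k+1)\big]=O\big(E_d[t_z]/d+1/d^2\big),$$
with constants that depend only on $s$. Summed over all visible $z$, the right-hand side is $O(1/d)$.

Let $W:=\sum_{z\text{ visible}}t_z(t_z-1)^2\geq0$. If $j\geq3$, use the identity $x(x-1)^2=x(x-1)(x-2)+x(x-1)$. If $j=2$ and $s\leq1$, use the inequality $x(x-1)^2\leq-x(x-1)$ on $[0,1]$. In both cases, $E_d[W]\to0$ as $d\to\infty$.

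A visible component $t_z\leq1/2$ is at most $4t_z(t_z-1)^2$. At most $2s$ visible components exceed $1/2$, and each of these satisfies $|t_z-1|\leq\sqrt{2W}$. Hence
$$\operatorname{dist}(\beta_y,\mathbb N_0)\leq4W+2s\sqrt{2W}.$$
Any weak limit point $\pi$ of the distributions of $a+\beta$ is therefore concentrated on $\Theta_{\mathscr Y}\cap(a+\mathbb N_0^{\mathscr Y})$.

Finally, substitute $w_{y,0}=u_y/v_y$ and $w_{y,i}=u_y/d$ for $i\geq1$, so that $u=v$ corresponds to $w^*$. Up to constant factors, $H^v$ becomes the Taylor polynomial of $h$, and $\psi_t^\omega$ becomes $\psi_{a+\beta}$. So for every $d$, the distribution of $a+\beta$ satisfies (2) for $h$ at $v$. By continuity, so does $\pi$. □

**Proof of Theorem 9** We may assume that $j=j^*(s)$. Then $s\leq j$, and Propositions 6–8 apply. Let $\mathcal D_{\mathscr Y}$ be the cone of the functions $\int\psi_t\,\pi(\mathrm dt)$, for finite measures $\pi$ on $\Theta_{\mathscr Y}$. Let $\mathcal C_{\mathscr Y}$ be the cone of those elements of $\mathcal H^j_{\mathscr Y}$ that are convex in each variable separately. Both are closed convex subcones of $\mathcal H^j_{\mathscr Y}$.

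*Step 1: extreme rays.* Let $h$ span an extreme ray of $\mathcal K_{\mathscr Y}$, and take $a$ from Propositions 6.2 and 7. By Proposition 8, at almost every point $u^{-a}h(u)$ has the same derivatives up to order $j$ as some function
$$\sum_{\beta\in\mathbb N_0^{\mathscr Y}:\ a+\beta\in\Theta_{\mathscr Y}}c_\beta\,u^\beta|u|^{s-|a|-|\beta|},\qquad c_\beta\geq0.\tag{11}$$
On the simplex, (11) is a polynomial of degree at most $s-|a|$.

Suppose that $s-|a|<j$. Using homogeneity, we see that the $j$-th derivatives of $\theta^{-a}h$ on the open simplex vanish almost everywhere. They are also its distributional derivatives, so $\theta^{-a}h$ is a polynomial of degree less than $j$. It must then equal one of the polynomials (11), and so $h=\sum_\beta c_\beta\psi_{a+\beta}\in\mathcal D_{\mathscr Y}$.

The only other possibility is that $s=j$ and $a=0$. Then (11) is a polynomial on $\Omega_{\mathscr Y}$ with non-negative coefficients. So $\partial^2h/\partial u_y^2\geq0$ for all $y$, and $h\in\mathcal C_{\mathscr Y}$.

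All three cones have compact bases, so the Krein–Milman theorem yields $\mathcal K_{\mathscr Y}\subseteq\mathcal D_{\mathscr Y}+\mathcal C_{\mathscr Y}$ for every $\mathscr Y$.

*Step 2: removing the second summand.* Let $\mathscr X$ have $K>\max\{s,1\}$ elements, and let $\mu\in\mathcal M_{\mathscr X}$. Write $h_\mu=h_1+h_2$ with $h_1\in\mathcal D_{\mathscr X}$ and $h_2\in\mathcal C_{\mathscr X}$. Then $\eta(h_2)\leq1$.

It follows that $h_2(u)\to0$ as $u_z\downarrow0$ with the other coordinates fixed. Otherwise, by monotonicity and (6), $h_2$ would be bounded away from zero near a relative interior point of the face $\theta_z=0$, and any neighbourhood of such a point has infinite $\eta$-measure.

Convexity in $u_z$ now gives $D_zh_2\geq h_2$. Summing over $z$, we get $sh_2\geq Kh_2$, so $h_2=0$. Hence $\mathcal K_{\mathscr X}\subseteq\mathcal D_{\mathscr X}$. Since $A_m\psi_t=E[B^t]\,\psi_{\rho t}$, Proposition 6.1 extends this inclusion to all category sets.

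*Step 3: the priors.* Let $\mathscr X$ and $\mu\in\mathcal M_{\mathscr X}$ be arbitrary. By Proposition 6.3, the restriction of $\mu$ to the open face of $F$ has the form $\int\theta^t\eta_F\,\pi(\mathrm dt)$, with $\pi$ a finite measure on $\Theta_F$. If $F$ has at least two elements, then $\eta_F(\theta^t)$ is finite only for $t>0$. So $\pi$ is concentrated on such $t$, and the restriction is a mixture of Dirichlet distributions on that face. If $F=\{z\}$, the restriction is a multiple of $\mathrm{Dir}(\cdot|se_z)$. Summing over the faces proves the first claim.

For fixed $g$ and $m$, the inequality $\nu\big(\theta^m[g-\underline I(g|m)]\big)\geq0$ holds for all priors $\nu$ of the IDMM. By continuity, it holds for all $\mathrm{Dir}(\cdot|t)$ with $t\in\Theta_{\mathscr X}\setminus\{0\}$, and therefore for their mixture $\mu$. Thus $\mu(g|m)\geq\underline I(g|m)$. □

**Proof of Theorem 1** Theorem 9 shows that (a) implies (b). Each of (b) and (d) clearly implies (c), and Theorem 5 shows that (c) implies (a).

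It remains to derive (d) from (a) for the original version. Consider a representation insensitive system that agrees with the IDMM $j\geq j^*(s)\geq2$ steps ahead. By (b), it dominates the IDMM. Fix $\mathscr X$, $m$ and $t^0\in\Theta_{\mathscr X}$, and let $n:=|m|$. By (D2), each posterior has the form $\mu(\cdot|m)=\int\mathrm{Dir}(\cdot|m+t)\,\pi_\mu(\mathrm dt)$. Since
$$\mathrm{Dir}(\theta_z|m+t)=\frac{m_z+t_z}{n+s},\qquad\mathrm{Dir}(\theta_y\theta_z|m+t)=\frac{(m_y+t_y)(m_z+t_z+\delta_{yz})}{(n+s)(n+s+1)},$$
there is a polynomial $g_0$ of degree at most two with $\mathrm{Dir}(g_0|m+t)=\sum_z(t_z-t^0_z)^2$ for all $t\in\Theta_{\mathscr X}$. By assumption, $\underline P(g_0|m)=\underline I(g_0|m)=0$. So along some sequence of priors in $\mathcal M_{\mathscr X}$, the measures $\pi_\mu$ converge to the point mass at $t^0$. Hence $\underline P(g|m)\leq\mathrm{Dir}(g|m+t^0)$ for every continuous $g$. As $t^0$ was arbitrary, $\underline P(g|m)\leq\underline I(g|m)$, and the system is the IDMM. □
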